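# Pairwise Correlations Suffice to Reconstruct Random Gene Networks at Every Interaction Strength

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background**

ARACNE infers an interaction network from pairwise statistics by deleting the weakest link in each triplet. It is exact on trees, and it was proposed for locally tree-like networks, such as Erdős–Rényi and scale-free networks. With strong interactions of both signs, however, these networks become spin glasses, in which distant genes remain correlated. Known efficient algorithms for this regime use higher-order statistics.

**Results**

We prove that pairwise correlations suffice. We consider binary genes on a sparse random network, with couplings drawn from any bounded law without atoms. For every $\varepsilon>0$, a polynomial-time algorithm that reads only the correlation matrix attains precision and recall $1-\varepsilon$ on a network of $N$ genes from $O(\log N)$ samples. This order is optimal. There is no assumption of weak coupling or of decay of correlations. The samples may also be an unlabeled mixture of a bounded number of phenotypes.

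**Conclusions**

The data processing inequality identifies direct interactions on random networks at every interaction strength, once it is preceded by a regression screen and by the removal of collective modes.

## Background

Margolin et al. [1] modeled expression profiles by a Gibbs distribution with pairwise potentials and sought its graph from pairwise marginals. Their algorithm, ARACNE, uses the data processing inequality (DPI): along a chain, the two ends are less dependent than either end and the middle. They proved exactness for trees, and for networks whose mutual informations are ordered as in a tree. They expected such an ordering to hold on sparse random networks because dependence usually fades over a few edges. They also noted that the binary version of their model is a spin glass on a random graph.

In that model, dependence need not fade. At strong coupling the many long loops act together, and genes far apart can be more correlated than neighbors. Guarantees for simple correlation tests accordingly assume decay of correlations [2, 3], and thresholding provably breaks down without it [4]. Mean-field and Bethe inversions also deteriorate at strong coupling [5]. Maximum likelihood needs only pairwise statistics, but it requires the partition function, and estimating parameters from sufficient statistics is intractable in the worst case unless RP = NP [6, 7].

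Efficient algorithms for arbitrary coupling strength do exist [8–10]. They avoid these obstacles by reading joint configurations of many genes. Jayakumar et al. [11] recently reduced the required input to moments whose order grows linearly with the total coupling strength at a gene.

Here we show that, on random networks, order two suffices for recovering all but an arbitrarily small fraction of the edges. The main difficulty is precision. There are about $N^2$ pairs and only about $N$ edges, so it is not enough to show that most distant pairs look unrelated. The fraction that look related must be small compared with $1/N$, and this must be shown without a description of the glassy phase.

**Theoretical Background**

A profile is a vector $x\in\{-1,1\}^N$. It comes from one of $K$ phenotypes $\xi$, which is not observed. The joint distribution is

$$P(\xi,x)=\frac{p(\xi)}{Z(\xi)}\exp\Big[\sum_i h_i(\xi)x_i+\sum_{e=\{u,v\}}J_e\,x_ux_v\Big],\tag{1}$$

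where $Z(\xi)$ normalizes each phenotype. The case $K=1$ is the Ising model. We assume $|h_i(\xi)|\le\beta$ and $|J_e|\le\beta$ for an arbitrary constant $\beta$, and set $\theta=\tanh\beta$. Angle brackets denote averages under $P$, unless another law is indicated. The algorithm sees only an estimate of the matrix

$$\Gamma_{uv}=\langle x_ux_v\rangle .$$

**Random networks**

Each gene has a weight $w_i\ge w_0>0$. Let $W=\sum_iw_i$. Each pair $u\neq v$ is joined, independently, by a Poisson number of edges with mean $w_uw_v/W$ [12]. Parallel edges are rare, and their couplings add. We assume

$$\frac1N\sum_i w_i\mathbf 1\{w_i>t\}\le\psi(t),\qquad \psi(t)\to0\ \text{ as } t\to\infty.\tag{2}$$

Equal weights give Erdős–Rényi networks. Power-law weights with exponent above 2 give scale-free networks, including those with infinite degree variance.

The couplings are independent draws from a law $\Lambda$ on $[-\beta,\beta]$ that has no atoms. The fields and the proportions $p(\xi)$ are arbitrary, but are fixed before the network is drawn. With equal weights, zero fields and symmetric $\Lambda$, this is the Viana–Bray spin glass [13].

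Throughout, constants may depend on $\beta,K,w_0,\psi$ and $\Lambda$, but not on $N$. We write $B_R(i)$ for the set of genes within distance $R$ of gene $i$.

## Algorithm

The algorithm has three steps. The first gives each gene a bounded list of possible partners. The second produces a measure of dependence that obeys a DPI. The third prunes the lists. All proofs are in Appendix A.

**Screening by Regression**

For each gene $i$ and each integer $L=1,\dots,L_0$, let $c^{i,L}$ minimize

$$Q(c)=\big\langle (x_i-c\cdot x)^2\big\rangle+\|c\|_2^2\qquad\text{subject to } c_i=0,\ \ \|c\|_1\le L.\tag{3}$$

This is neighborhood regression [14] with an elastic net [15], and it depends only on $\Gamma$. Since $Q(0)=1$ and $Q$ is strongly convex,

$$\|c^{i,L}\|_2\le1,\qquad Q(c)-Q(c^{i,L})\ge\|c-c^{i,L}\|_2^2\quad\text{for every feasible }c.\tag{4}$$

The screen could lose a true edge if indirect effects cancelled it. Such cancellation is rare, whatever the topology.

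**Theorem 1.** For every $\Delta$ and $\varepsilon>0$ there are $\eta>0$ and $L_0$ with the following property. Take any model (1) and an edge $\{i,j\}$ whose endpoints have degree at most $\Delta$. If its coupling is drawn from $\Lambda$, with everything else fixed, then $\max_{L\le L_0}|c^{i,L}_j|\ge2\eta$ with probability at least $1-\varepsilon$.

**Removal of Collective Modes**

The matrix

$$S(r)=\Gamma-\Gamma\big(\Gamma+\tfrac Nr I\big)^{-1}\Gamma$$

suppresses the principal components with eigenvalue well above $N/r$. It is positive semidefinite, with entries in $[-1,1]$. A glassy system may have collective modes on many scales, so we average over $q$ widely separated scales:

$$S=\frac1q\sum_{s=1}^qS(r_s),\qquad r_1=q,\quad T_s=r_s^4,\quad r_{s+1}=2^{4^{T_s}}.\tag{5}$$

**Theorem 2.** Fix $R\ge2$ and $\varepsilon>0$, and let $i$ be a uniformly chosen gene. For all large $q$, and then all large $N$, the following holds with probability at least $1-\varepsilon$. The ball $B_R(i)$ induces a tree, and on this ball $S$ is entrywise within $\varepsilon$ of a symmetric matrix $S^\circ$ such that:

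(a) if $v$ is an interior vertex of the path from $u$ to $w$, then $|S^\circ_{uw}|\le\theta\min(|S^\circ_{uv}|,|S^\circ_{vw}|)$;

(b) if $j$ is adjacent to $i$ and both have degree at most $\Delta$, then $\operatorname{sign}(J_{ij})\,S^\circ_{ij}\ge|J_{ij}|\,e^{-2\beta(2\Delta+1)}$.

**Data Processing Inequality**

Given thresholds $\eta$ and $\sigma$, call $k$ a *candidate* of $i$ if

$$\max_{L\le L_0}|c^{i,L}_k|\ge\eta\qquad\text{and}\qquad|S_{ik}|\ge\sigma .$$

Mark a candidate $k$ if some other candidate $j$ of $i$ satisfies

$$|S_{ik}|<\min(|S_{ij}|,|S_{jk}|).\tag{6}$$

The unmarked candidates form the *list* of $i$, each with the sign of $S_{ik}$. Two genes are joined in the output if each lists the other and both lists have at most $\Delta_0$ members.

Theorem 2 justifies rule (6) only among nearby genes. A distant candidate could become a false edge, or could mark a true one. The next theorem excludes distant candidates and is the central step of the analysis.

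**Theorem 3.** For every $L$, $\eta>0$ and $\varepsilon>0$ there is $R$ such that the following holds for all large $q$, and then all large $N$. With probability at least $1-\varepsilon$ over the network and a uniformly chosen gene $i$, every $k\notin B_R(i)$ satisfies $|c^{i,L}_k|<\eta$ or $|S_{ik}|<\varepsilon$.

**Algorithmic Complexity**

The algorithm solves $L_0N$ convex quadratic programs to constant accuracy and inverts $q$ matrices. By (4), a gene has at most $L_0/\eta^2$ candidates, so pruning takes $O(N)$ comparisons. The total time is polynomial in $N$, with an exponent that does not depend on the degrees, the couplings or the target accuracy.

## Results

As in [1], *precision* is the fraction of reported pairs that are adjacent, and *recall* is the fraction of adjacent pairs that are reported.

**Theorem 4.** For every $\varepsilon>0$ there are constants $L_0,\eta,\sigma,q,\Delta_0$ and $\gamma>0$ such that, for all large $N$, the following holds with probability at least $1-\varepsilon$ over the network. Run the algorithm on any positive semidefinite matrix $\hat\Gamma$ with $\max_{u,v}|\hat\Gamma_{uv}-\Gamma_{uv}|\le\gamma$. Then:

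(a) for at least $(1-\varepsilon)N$ genes, the list is exactly the set of neighbors, with the correct signs;

(b) precision and recall are both at least $1-\varepsilon$.

**Sample Size**

The empirical second-moment matrix of $M$ independent profiles is positive semidefinite. By Hoeffding's inequality, it has the required accuracy with probability tending to one when $M\ge6\gamma^{-2}\log N$.

No estimator can improve this order, even with access to whole profiles. Take equal weights $d$, so that there are about $dN/2$ edges. An output with precision and recall at least $3/4$ has at most $dN$ pairs and contains at least $dN/4$ edges. A fixed set of pairs does so with probability at most $2^{dN}(d/N)^{dN/4}$. Once its internal randomness is fixed, an estimator has at most $2^{MN}$ possible outputs. A union bound therefore gives $M\ge(d/4-o(1))\log_2N$.

**Comparative Algorithms**

| Method | Input | Condition | Recovery |
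|---|---|---|---|
| ARACNE [1] | pairwise | a tree, or tree-like ordering of informations | exact |
| Thresholding [4] | pairwise | weak coupling | exact |
| Conditional tests [3] | small marginals | decay of correlations | exact |
| Greedy search, screening, logistic regression [8–10] | profiles | bounded total coupling per gene | exact |
| Moment method [11] | moments of order growing with total coupling | bounded total coupling per gene | exact |
| Theorem 4 | pairwise | random network, any $\beta$ | all but a fraction $\varepsilon$ |

To our knowledge, Theorem 4 is the first guarantee for an efficient pairwise method that holds throughout a spin-glass phase.

## Discussion

Removing leading principal components is common in covariance estimation [16] and in co-expression analysis [17], where it corrects for external factors. Theorem 2 shows that it also corrects for long-range order generated by the network itself. Locally, what remains is an average of covariance matrices of tree models. These models have different fields but the same couplings. Their covariances therefore have the same signs, and the DPI survives the averaging.

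The result has four limitations. First, recovery is not exact. Rule (6) opens triangles, and our estimates allow a small fraction of other errors. Second, the constants are far too large for practical use, and we report no experiments. Third, the sign argument uses binary variables. Fourth, Theorem 1 needs a coupling law without atoms, so Theorem 4 does not cover couplings that all have the same magnitude. Theorems 2 and 3 do not use the absence of atoms.

## Conclusions

The original case for applying the DPI to networks with loops rested on weak dependence between distant genes. On random networks that premise can be dropped. The correlation matrix, known to a fixed accuracy, reveals almost all direct interactions in polynomial time, however strong the couplings are.

## Appendices

### Appendix A – Proofs of Theorems

**Proof of Theorem 1**

The idea is that the coefficient of $x_j$ is nearly an analytic function of the coupling, and is bounded away from zero when the coupling is very strong.

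Put $\tau=\tanh J_{ij}$, and let $\tau$ range over $(-1,1)$. Let $\nu$ be the law (1) with this edge removed. The law at $\tau$ has density

$$\varphi_\tau=\frac{1+\tau x_ix_j}{1+\tau b_\xi},\qquad b_\xi=\langle x_ix_j\mid\xi\rangle_\nu ,$$

with respect to $\nu$. Write $Q_\tau$ for the corresponding objective (3).

*An auxiliary regression.* Let $c^{(0)}$ be the $j$th unit vector, and let $c^{(1)},\dots,c^{(m)}$ be any vectors with zero $i$th coordinate. Put $c(\alpha)=\sum_{l=0}^m\alpha_lc^{(l)}$. For $\delta>0$, let $\alpha(\tau)$ minimize $Q_\tau(c(\alpha))+\delta\|\alpha\|_2^2$ over $\mathbb R^{m+1}$. Then $\delta\|\alpha(\tau)\|_2^2\le1$. Define $f(\tau)=c(\alpha(\tau))_j$.

In the space $L^2(\nu;\mathbb R\oplus\mathbb R^N\oplus\mathbb R^{m+1})$, let $\Pi$ be the orthogonal projection onto the subspace of vectors $v(\alpha)=(c(\alpha)\cdot x,\,c(\alpha),\,\sqrt\delta\,\alpha)$. The normal equation is

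$$\Pi\varphi_\tau v=\Pi\varphi_\tau(x_i,0,0).$$

For complex $\tau$ with $|\tau|<1$,

$$|\varphi_\tau|\le\frac{2}{1-|\tau|},\qquad \operatorname{Re}\varphi_\tau\ge\frac{(1-|\tau|)^2}{4}.$$

Indeed, $\operatorname{Re}[(1\pm\tau)(1+\bar\tau b)]$ is affine in $b\in[-1,1]$, with endpoint values $|1\pm\tau|^2$ and $1-|\tau|^2$. The complexified normal equation is thus uniquely solvable, and $f$ extends analytically to the unit disc with

$$|f(\tau)|\le\|v\|\le8(1-|\tau|)^{-3}.\tag{7}$$

*A lower bound at strong coupling.* Let $0\le\tau<1$ and $y=x_i-c(\alpha(\tau))\cdot x$, so that $\langle y^2\rangle\le1$. The first-order conditions in the directions $\alpha_0$ and $\alpha$ give

$$\langle yx_j\rangle=f+\delta\alpha_0,\qquad \langle yx_i\rangle=\langle y^2\rangle+\|c\|_2^2+\delta\|\alpha\|_2^2 .$$

Given $\xi$ and all other genes, each of the events $x_i=x_j=1$ and $x_i=x_j=-1$ has probability at least $p_0=e^{-4\beta\Delta}/4$. The values of $y$ on these events differ by $2(1-f)$. Hence

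$$\langle yx_i\rangle\ge2p_0(1-f)^2+f^2\ge p_0 .$$

By Cauchy–Schwarz, $f\ge p_0-2P(x_i\ne x_j)^{1/2}-\sqrt\delta$. Also $P(x_i\neq x_j)\le e^{4\beta\Delta}(1-\tau)/(1+\tau)$. So there is $\tau_*<1$, depending only on $\beta$ and $\Delta$, such that

$$|f(\tau_*)|\ge p_0/2\qquad\text{whenever }\sqrt\delta\le p_0/4.\tag{8}$$

*Compactness.* By Montel's theorem, the analytic functions satisfying the bounds in (7) and (8) form a compact family. It does not contain zero. By Hurwitz's theorem there is $m=m(\beta,\Delta)$ such that no member has $m$ zeros in $[-\theta,\theta]$. Fix $d>0$. By compactness there is $\eta\in(0,p_0/4]$ such that every member satisfies

$$\max_l|f(\tau_l)|\ge6\eta\tag{9}$$

for all $\tau_1,\dots,\tau_m\in[-\theta,\theta]$ at mutual distance at least $d$.

*Return to (3).* Put $\delta=\eta^2$, $A=\lceil\sqrt{(m+1)/\delta}\,\rceil$ and $L_0=A^{\lceil m/\delta\rceil}$. Call $\tau\in[-\theta,\theta]$ *bad* if $|c_j^{i,L}|<2\eta$ for all $L\le L_0$. Suppose there are $m$ bad points $\tau_l$ at mutual distance at least $d$.

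Let $\Phi_l(L)$ be the minimum of (3) at $\tau_l$. The sum $\sum_l\Phi_l(L)$ is nonincreasing in $L$ and lies in $[0,m]$. So some power $L\le L_0$ of $A$ satisfies $\Phi_l(L)-\Phi_l(AL)\le\delta$ for every $l$.

Take $c^{(l)}$ to be the minimizer at $(\tau_l,L)$. Then

$$\|c(\alpha(\tau_l))\|_1\le AL,\qquad Q_{\tau_l}(c(\alpha(\tau_l)))\le\Phi_l(L)+\delta\le\Phi_l(AL)+2\delta .$$

By (4), the vectors $c(\alpha(\tau_l))$ and $c^{(l)}$ are within $\sqrt{2\delta}$ and $\sqrt\delta$, respectively, of the minimizer at $(\tau_l,AL)$. Thus $|f(\tau_l)|<2\eta+3\sqrt\delta=5\eta$ for all $l$, contradicting (9).

The bad set is therefore covered by $m$ intervals of length $2d$. The number $m$ does not depend on $d$, and $\Lambda$ has no atoms. For small $d$, every such union has probability at most $\varepsilon$. ∎

**Preliminaries for Theorems 2 and 3**

Let $\pi_a=w_a/W$. By (2), $\pi_a\ge1/(C_0N)$ for a constant $C_0$, $\max_a\pi_a\to0$, and the weight of a gene drawn from $\pi$ is bounded in probability.

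Draw $s$ uniformly from $\{1,\dots,q\}$. Draw *reference genes* $u_1,\dots,u_{T_{q+1}}$ independently from $\pi$. Put $T=T_s$ and

$$\omega=(\xi,x_{u_1},\dots,x_{u_T}).$$

Define $\omega'$ in the same way with $T_{s+1}$. These objects are used only in the analysis.

The symbols $\mathbb E$ and $\Pr$ refer to the network, the uniform root $i$, and these auxiliary choices. A quantity is *negligible* if it tends to zero in probability as $N\to\infty$ and then $q\to\infty$. For a function $f$, we write $f\otimes f$ for the operator $g\mapsto\langle fg\rangle f$.

**Lemma 1.** Fix any law of $(\xi,x)$ and any law $\varpi$ on genes. Let $E$ be conditional expectation given $\xi$ and $T$ genes drawn independently from $\varpi$. Then, in operator norm,

$$\mathbb E\Big\|\sum_a\varpi_a\,(x_a-Ex_a)\otimes(x_a-Ex_a)\Big\|\le T^{-1/2}.$$

*Proof.* Let $\Sigma=\sum_a\varpi_a\,x_a\otimes x_a$, and let $\hat\Sigma$ be the average of $x_u\otimes x_u$ over the drawn genes. Each term has Hilbert–Schmidt norm 1, so $\mathbb E\|\Sigma-\hat\Sigma\|_{HS}^2\le1/T$. Since $(1-E)\hat\Sigma=0$, the operator in question equals $(1-E)(\Sigma-\hat\Sigma)(1-E)$. ∎

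**Lemma 2.** Let $D_{uv}=\langle\operatorname{Cov}(x_u,x_v\mid\omega)\rangle$ and $\epsilon_u=\max_v|S(r_s)_{uv}-D_{uv}|$. For fixed $R$, the maximum of $\epsilon_u$ over $u\in B_R(i)$ is negligible.

*Proof.* Define $X:\mathbb R^N\to L^2(P)$ by $Xc=c\cdot x$. Let $E$ be conditional expectation given $\omega$, and put $\Pi_s=\Gamma(\Gamma+\frac N{r_s}I)^{-1}$. With $\mathbf e_u$ the $u$th unit vector,

$$S(r_s)_{uv}=\langle(x_u-X\Pi_s\mathbf e_u)x_v\rangle,\qquad D_{uv}=\langle(x_u-Ex_u)x_v\rangle .$$

Hence $\sum_u\epsilon_u^2\le\|X\Pi_s-EX\|_{HS}^2$. Write

$$X\Pi_s-EX=(1-E)X\Pi_s-EX(\Pi_{s+1}-\Pi_s)-EX(I-\Pi_{s+1}).$$

We bound the squared Hilbert–Schmidt norms of the three terms.

1. Given $s$, Lemma 1 gives $\mathbb E\|(1-E)X\|^2\le C_0N/r_s^2$. Also $\|\Pi_s\|_{HS}^2\le\operatorname{tr}\Pi_s\le r_s$. The first term contributes at most $C_0N/q$.
2. The second contributes at most $\operatorname{tr}\Gamma(\Pi_{s+1}-\Pi_s)=\operatorname{tr}S(r_s)-\operatorname{tr}S(r_{s+1})$. Its average over $s$ is at most $N/q$.
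3. The projection $E$ has rank at most $K2^T$, and $\|X(I-\Pi_{s+1})\|^2\le N/r_{s+1}$. The third term contributes at most $N/q$ for large $q$.

Thus $\mathbb E\sum_u\epsilon_u^2=O(N/q)$. If $u\in B_R(i)$, then $i\in B_R(u)\subseteq B_{2R}(i)$. So for any $n_1$ and $\delta>0$,

$$\Pr\Big(\max_{u\in B_R(i)}\epsilon_u>\delta\Big)\le\Pr(|B_{2R}(i)|>n_1)+\frac{n_1}{N}\,\mathbb E\#\{u:\epsilon_u>\delta\}.$$

Ball sizes are bounded in probability, as recalled next, and the lemma follows. ∎

*The cavity construction.* Fix a radius $\ell$. Let $B=B_\ell(i)$, and let $O$ be its complement. Reveal all edges and couplings inside $B$ and inside $O$. For the edges $e=1,\dots,n$ from $B$ to $O$, reveal the inner endpoints $p_e$ and the values $\tau_e=\tanh J_e$, but not the outer endpoints $a_e$. Also reveal $s$ and the reference genes. We call all this the *data*. By the Poisson construction, given the data, $a_1,\dots,a_n$ are independent with law $\pi(\cdot\mid O)$.

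The data are *tame* if $B$ induces a tree, $|B|+n\le n_0$, and no reference gene lies in $B$. For fixed $\ell$ and $\varepsilon$, one can choose $n_0$, independently of $q$, so that the data are tame with probability at least $1-\varepsilon$ for large $N$. This is the standard branching approximation [12]: the exploration draws new genes from $\pi$, their degrees are bounded in probability, and repeated draws have vanishing probability.

Let $\nu$ be the law (1) with the $n$ outgoing edges removed. For $a\in O$, put $m_a=\langle x_a\mid\omega\rangle_\nu$. The *type* of $a$ is the function $m_a$ rounded down to multiples of $1/q$. There are at most $(2q+1)^{K2^T}\le r_{s+1}$ types, for large $q$.

Given functions $z_1,\dots,z_n$ with values in $[-1,1]$, let $\nu[z]$ be $\nu$ multiplied by $\prod_e(1+\tau_ex_{p_e}z_e)$ and renormalized within each phenotype. Then $P=\nu[x_{a_1},\dots,x_{a_n}]$. Define

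$$\bar P=\nu[m_{a_1},\dots,m_{a_n}].$$

For tame data, under $\bar P$ and given $\omega$, the vector $x_B$ is independent of $x_O$. It follows the Ising model on the tree $B$, with additional fields at depth $\ell$.

**Lemma 3.** Let $\mathcal H$ be a random subspace of $L^2(\nu)$, of dimension at most $4^T$, that is independent of $a_e$ given the data and the types of $a_1,\dots,a_n$. On the tame event, $\|\operatorname{Proj}_{\mathcal H}(x_{a_e}-m_{a_e})\|$ is negligible.

*Proof.* Put $m'_a=\langle x_a\mid\omega'\rangle_\nu$. The differences $m_a'-m_a$ for different $s$ are orthogonal martingale increments, so $\|m'_{a_e}-m_{a_e}\|^2$ has mean at most $1/q$.

Let $\lambda$ be the operator norm in Lemma 1 for $\nu$, $\pi(\cdot\mid O)$ and $\omega'$. Conditionally on tameness, the reference genes are independent draws from $\pi(\cdot\mid O)$. So, given $s$, the mean of $\lambda$ is at most $r_{s+1}^{-2}$. For any fixed subspace $\mathcal H_0$,

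$$\sum_a\pi(a\mid O)\,\|\operatorname{Proj}_{\mathcal H_0}(x_a-m'_a)\|^2\le\lambda\dim\mathcal H_0 .$$

Apply this separately for each possible type of $a_e$, and sum. The mean of $\|\operatorname{Proj}_{\mathcal H}(x_{a_e}-m'_{a_e})\|^2$ is then at most $r_{s+1}4^Tr_{s+1}^{-2}\le1/q$. ∎

We use Lemma 3 through the following substitution bound. Suppose $z$ and $\tilde z$ differ only in that $z_e=x_{a_e}$ and $\tilde z_e=m_{a_e}$. Let $g=\prod_{f\ne e}(1+\tau_fx_{p_f}z_f)$. If $\mathcal H$ contains $\mathbf 1_\xi\,x_{p_e}g$ and $\mathbf 1_\xi\,x_{p_e}gF$ for each phenotype indicator $\mathbf 1_\xi$, then

$$\big|\langle F\rangle_{\nu[z]}-\langle F\rangle_{\nu[\tilde z]}\big|\le C(n_0)\,\|F\|_\infty\,\|\operatorname{Proj}_{\mathcal H}(x_{a_e}-m_{a_e})\|.\tag{10}$$

To see this, write each conditional average given $\xi$ as a ratio. The denominators are at least $(1-\theta)^{n_0}$. The changes in numerator and denominator, weighted by $p(\xi)$, are $\tau_e$ times the inner products of $x_{a_e}-m_{a_e}$ with the listed functions.

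**Lemma 4.** Let $\mathcal K$ be a set of genes determined by the data and the types, with size bounded independently of $q$ and $N$. On the tame event, the total variation distance between the laws of $(\omega,x_B,x_{\mathcal K})$ under $P$ and $\bar P$ is negligible.

*Proof.* Replace $x_{a_e}$ by $m_{a_e}$ one edge at a time. At step $e$, apply (10) and Lemma 3, taking $\mathcal H$ to be all functions of $\omega$, $x_B$, $x_{\mathcal K}$ and $(x_{a_f})_{f\ne e}$. Its dimension is at most $K2^{T+n_0+|\mathcal K|}$, which is at most $4^T$ for large $q$. ∎

We need two further elementary facts.

(F1) For bounded $f$ and $g$, the quantity $\langle\operatorname{Cov}(f,g\mid\omega)\rangle$ is Lipschitz in the joint law, in total variation. The constant depends only on the bounds. This follows by polarization from $\langle\operatorname{Var}(f\mid\omega)\rangle=\min_\phi\langle(f-\phi(\omega))^2\rangle$, where one may restrict to $|\phi|\le\|f\|_\infty$.

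(F2) In an Ising model on a tree with arbitrary fields, $\langle x_w\mid x_v\rangle$ is affine in $x_v$. Its slope has absolute value at most $\theta^{\operatorname{dist}(v,w)}$, and has the sign of the product of the couplings along the path. Indeed, slopes multiply along the path, and one edge has slope $\frac12[\tanh(H+J)-\tanh(H-J)]$ for some $H$.

**Proof of Theorem 2**

Suppose $B=B_R(i)$ is a tree. Consider an Ising model on it with the given couplings and with fields bounded by $\beta$ at depths below $R$. If $v$ lies between $u$ and $w$, then $\operatorname{Cov}(x_u,x_w)$ equals $\operatorname{Cov}(x_u,x_v)$ times the slope in (F2). By symmetry, its covariance matrix satisfies (a).

The pair $(x_i,x_j)$ in (b) has law $Z^{-1}\exp(H_1x_i+H_2x_j+J_{ij}x_ix_j)$, with $|H_1|,|H_2|\le\beta\Delta$. Its covariance is $8\sinh(2J_{ij})/Z^2$, and $Z\le4e^{\beta(2\Delta+1)}$. This gives (b).

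The sign of every covariance is fixed by the couplings. So (a) and (b) hold throughout the closed convex hull $\mathcal C$ of these covariance matrices.

Apply the cavity construction with $\ell=R$. On the tame event, the averaged conditional covariance of $x_B$ under $\bar P$ lies in $\mathcal C$. By Lemma 4, (F1) and Lemma 2, the entrywise distance from $S(r_s)|_B$ to $\mathcal C$ is negligible. This distance is bounded, so its mean tends to zero. It is also a convex function of the matrix, so the same holds for the average $S$. ∎

**Proof of Theorem 3**

We find a layer around $i$ in which no single edge matters much to the regression. The Loomis–Whitney inequality then confines the large coefficients to a bounded set that depends on the endpoints of these edges only through their types. Lemma 4 applies to that set.

Write $c=c^{i,L}$ and $F=(x_i-c\cdot x)^2$, so that $0\le F\le b:=(1+L)^2$. Define $\zeta$ by $(e^{4\beta}+1)\zeta=\eta^2/4$. Fix a small $\varepsilon_1>0$.

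*Step 1: a layer without pivotal edges.* For an edge $e=\{u,v\}$, put

$$f_e=\langle F\mid\omega,x_u,x_v\rangle-\langle F\mid\omega\rangle .$$

Call $e$ *pivotal* if $\langle f_e^2\rangle>\zeta^2$. Say that $e$ has *level* $\ell$ if it joins distances $\ell$ and $\ell+1$ from $i$.

Choose an integer $d$ with $b^2\theta^d\le\zeta^4/(4b^2)$. Put $m_0=2(d+1)b^4/\zeta^4$ and $R=\lceil m_0/\varepsilon_1\rceil$. Apply Lemma 4 at radius $R+1$.

Edges whose levels differ by more than $d$ are at distance at least $d$. By (F2), the conditional covariance of their functions $f_e$ under $\bar P$ is at most $b^2\theta^d$ in absolute value. Under $P$, these functions are centered given $\omega$. So by (F1), for large $q$ and $N$, with probability at least $1-\varepsilon_1$, all such pairs of level at most $R$ satisfy

$$|\langle f_ef_{e'}\rangle|\le\zeta^4/(2b^2).$$

On this event, suppose that $m$ pivotal edges have levels at most $R$ that differ pairwise by more than $d$. Then

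$$m\zeta^2\le\Big\langle F\sum_ef_e\Big\rangle\le b\Big(mb^2+\frac{m^2\zeta^4}{2b^2}\Big)^{1/2},$$

so $m\le2b^4/\zeta^4$. Splitting the levels modulo $d+1$, we see that at most $m_0$ of the levels $1,\dots,R$ contain a pivotal edge. Hence there is a nonrandom $\ell\le R$, possibly depending on $q$ and $N$, with

$$\Pr(\text{level }\ell\text{ contains a pivotal edge})\le2\varepsilon_1.\tag{11}$$

From now on, use the cavity construction at this radius $\ell$. Choose $n_0$ so that tameness has probability at least $1-\varepsilon_1$ for every radius up to $R$.

*Step 2: moving one edge.* Given tame data, write $P_{\mathbf a}$, $c(\mathbf a)$, $F_{\mathbf a}$ and $Q_{\mathbf a}$ to show the dependence on $\mathbf a=(a_1,\dots,a_n)$. Let $\mathcal G$ be the set of $\mathbf a$ for which no outgoing edge is pivotal. Given also the types, the endpoints remain independent.

Fix $e$, and obtain $\mathbf a'$ by redrawing $a_e$ within its type. We claim that

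$$\big|\langle F_{\mathbf a}\rangle_{P_{\mathbf a'}}-\langle F_{\mathbf a}\rangle_{P_{\mathbf a}}\big|\le e^{4\beta}\langle f_e^2\rangle_{P_{\mathbf a}}^{1/2}+\mathrm{err}(\mathbf a,\mathbf a'),\tag{12}$$

with a negligible error term.

Let $P^*$ be $P_{\mathbf a}$ with $x_{a_e}$ replaced by $m_{a_e}$ in the $e$th factor. Given the data and types, $F_{\mathbf a}$ is independent of $a'_e$. So (10) and Lemma 3, with a space of dimension at most $2K$, let us replace $x_{a'_e}$ by $m_{a'_e}$ in $P_{\mathbf a'}$. Since $|m_{a'_e}-m_{a_e}|\le1/q$, the difference $\langle F_{\mathbf a}\rangle_{P_{\mathbf a'}}-\langle F_{\mathbf a}\rangle_{P^*}$ is negligible.

Next, the density $\varphi=dP^*/dP_{\mathbf a}$ is a function of $(\omega,x_{p_e},x_{a_e})$ bounded by $e^{4\beta}$. With $\bar F=\langle F_{\mathbf a}\mid\omega\rangle_{P_{\mathbf a}}$,

$$\langle F_{\mathbf a}\rangle_{P^*}-\langle F_{\mathbf a}\rangle_{P_{\mathbf a}}=\langle\varphi f_e\rangle_{P_{\mathbf a}}+\big(\langle\bar F\rangle_{P^*}-\langle\bar F\rangle_{P_{\mathbf a}}\big).$$

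The last difference involves only the law of $\omega$. It is negligible by a single substitution, as in the proof of Lemma 4. This proves (12).

The pair $(\mathbf a,\mathbf a')$ is exchangeable, so (12) also holds with the roles reversed. Suppose both vectors lie in $\mathcal G$ and both error terms are at most $\zeta$. Adding the two instances of (4) gives

$$2\|c(\mathbf a)-c(\mathbf a')\|_2^2\le\big[Q_{\mathbf a'}-Q_{\mathbf a}\big](c(\mathbf a))+\big[Q_{\mathbf a}-Q_{\mathbf a'}\big](c(\mathbf a'))\le\eta^2/2 ,$$

and hence

$$\|c(\mathbf a)-c(\mathbf a')\|_2\le\eta/2.\tag{13}$$

Put $\kappa=\varepsilon_1/n_0$. Call $\mathbf a$ *stable* if, for every $e$, inequality (13) holds with probability at least $\kappa$ over the redrawing of $a_e$. A vector in $\mathcal G$ can fail this condition at $e$ for only two reasons.

1. The conditional probability of $\mathcal G$, given the other endpoints, is below $2\kappa$. The vectors in $\mathcal G$ with this property have total probability at most $2\kappa$.
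2. The conditional probability, given $\mathbf a$, that an error term exceeds $\zeta$ is above $\kappa$. By Markov's inequality, the probability of this tends to zero.

Summing over $e$ and using (11), we find that the data are tame and $\mathbf a$ is stable with probability at least $1-6\varepsilon_1$, for large $q$ and $N$.

*Step 3: large coefficients lie in a bounded set.* Condition on tame data and on the types. For each gene $k$, define

$$\rho_k=\Pr(|c_k(\mathbf a)|\ge\eta/2),\qquad A_k=\{\mathbf a\text{ stable}:\ |c_k(\mathbf a)|\ge\eta\}.$$

By (4), $\sum_k\rho_k\le4/\eta^2$. If $\mathbf a\in A_k$, then after redrawing any one endpoint, $|c_k|\ge\eta/2$ with probability at least $\kappa$. By Markov's inequality, the projection of $A_k$ that forgets this endpoint has probability at most $\rho_k/\kappa$.

The Loomis–Whitney inequality for product probability measures [18, 19] states that, for $n\ge2$, $\Pr(A)^{n-1}$ is at most the product of the probabilities of these $n$ projections of $A$. Thus

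$$\Pr(A_k)\le(\rho_k/\kappa)^{n/(n-1)}.$$

If $n\le1$, then $A_k$ is empty whenever $\rho_k<\kappa$.

Choose a constant $\rho<\kappa$ with $4(\rho/\kappa)^{1/n_0}\le\varepsilon_1\eta^2\kappa$, and let $\mathcal K=\{k:\rho_k\ge\rho\}$. Then

$$|\mathcal K|\le\frac4{\eta^2\rho},\qquad \sum_{k\notin\mathcal K}\Pr(A_k)\le\Big(\frac\rho\kappa\Big)^{1/n_0}\sum_k\frac{\rho_k}\kappa\le\varepsilon_1 .$$

Consequently, with overall probability at least $1-7\varepsilon_1$, the data are tame and every $k$ with $|c_k|\ge\eta$ lies in $\mathcal K$.

*Step 4: conclusion.* The set $\mathcal K$ depends only on the data and the types, and its size bound does not depend on $q$ or $N$. Under $\bar P$, the variable $x_i$ is independent of $x_O$ given $\omega$. By Lemma 4, (F1) and Lemma 2, $\max_{k\in\mathcal K\setminus B}|S(r_s)_{ik}|$ is negligible. Since $B\subseteq B_R(i)$, for large $q$ and $N$ we get

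$$\mathbb E\max\big\{|S(r_s)_{ik}|:\ k\notin B_R(i),\ |c_k|\ge\eta\big\}\le8\varepsilon_1 ,$$

where an empty maximum is zero. The set of genes $k$ here does not depend on $s$, so the same bound holds for $S$. Take $\varepsilon_1=\varepsilon^2/8$ and apply Markov's inequality. ∎

**Proof of Theorem 4**

Fix $\varepsilon_2\in(0,1/2)$ and a uniform root $i$. We choose the constants in order, so that each of four events has probability at least $1-\varepsilon_2$ for large $N$.

1. Choose $\Delta$ and $\alpha>0$ so that $B_2(i)$ is a tree, $i$ and its neighbors have degree at most $\Delta$, and all couplings at $i$ have magnitude at least $\alpha$. Put $\sigma=\frac12\alpha e^{-2\beta(2\Delta+1)}$.
2. Choose $\eta$ and $L_0$ by Theorem 1, with error $\varepsilon_2/\Delta$. Then, whenever the first event holds, every neighbor $j$ has $\max_L|c^{i,L}_j|\ge2\eta$.
3. Apply Theorem 3 to each $L\le L_0$, with threshold $\eta/2$ and error $\min(\sigma/2,\varepsilon_2/L_0)$. This gives $R\ge2$ such that every $k\notin B_R(i)$ has $\max_L|c_k^{i,L}|<\eta/2$ or $|S_{ik}|<\sigma/2$.
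4. Choose $q$ large enough for the third event, and for Theorem 2 to hold on $B_R(i)$ with entrywise error below $(1-\theta)\sigma/8$.

Now consider the input error, with $\gamma\le1$. It changes (3) by at most $(1+L_0)^2\gamma$ on the feasible set. By (4), a minimizer computed to accuracy $\gamma$ is within $2(1+L_0)\sqrt\gamma$ of $c^{i,L}$.

The columns of $\Gamma$ have norm at most $\sqrt N$ and change by at most $\gamma\sqrt N$. The inverse in $S(r)$ has norm at most $r/N$ and changes by at most $r^2\gamma/N$. So each entry of $S$ changes by $O(r_q^2\gamma)$. Choose $\gamma$ so that the coefficients change by less than $\eta/2$ and the entries of $S$ by less than $(1-\theta)\sigma/8$.

Suppose all four events hold. Then every neighbor of $i$ is a candidate, with the correct sign, and every candidate lies in $B_R(i)$. On this ball, the computed matrix differs from $S^\circ$ by less than $(1-\theta)\sigma/4$.

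Let $k$ be a neighbor, and let $j$ be another candidate. In the tree, either $k$ lies between $i$ and $j$, or $i$ lies between $k$ and $j$. In both cases $\min(|S^\circ_{ij}|,|S^\circ_{jk}|)\le\theta|S^\circ_{ik}|$. Since $|S^\circ_{ik}|\ge2\sigma$, rule (6) does not mark $k$.

Let $k$ be a candidate that is not a neighbor, and let $j$ be the first gene on the path from $i$ to $k$. Then $j$ is a candidate, and $|S^\circ_{ik}|\ge\sigma/2$. Theorem 2(a) gives

$$\min(|S^\circ_{ij}|,|S^\circ_{jk}|)\ge|S^\circ_{ik}|+(1-\theta)\sigma/2 ,$$

so rule (6) marks $k$.

Thus the list of $i$ is correct for every admissible $\hat\Gamma$. The number $Y$ of genes for which one of the four events fails has $\mathbb EY\le4\varepsilon_2N$. Markov's inequality gives (a).

For (b), each false edge and each missed edge touches one of these $Y$ genes or a gene of degree above $\Delta_0$. The number of errors is therefore at most

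$$2\Delta_0Y+\sum_u\deg(u)\,\mathbf 1\{\deg(u)>\Delta_0\}.$$

The degree of $u$ is Poisson with mean at most $w_u$. By (2), the mean of the sum is an arbitrarily small multiple of $N$ when $\Delta_0$ is large. Choose $\Delta_0$ first, and then $\varepsilon_2$ small compared with $1/\Delta_0$. With probability tending to one, the number of adjacent pairs is at least a constant times $N$. Markov's inequality gives (b). ∎

### Appendix B – Relations to Statistical Physics

Conditioning on a few random spins to decorrelate the others is known as pinning, and goes back to Montanari [20]. Lemmas 1 and 3 are variants of this idea and of the regularity lemma for spin systems of Bapst and Coja-Oghlan [21]. The use of rapidly growing scales is the usual device behind strong regularity lemmas.

Coja-Oghlan and Perkins [22] showed that Gibbs measures on random factor graphs decompose into Bethe states at every temperature. Lemma 4 is a version of that statement, adapted to conditioning on types. Nguyen and Berg [23] used a decomposition into states for the inverse Ising problem at low temperature, by clustering whole profiles.

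These tools describe typical pairs of genes. They allow $o(N^2)$ exceptional pairs, which could far outnumber the edges. Theorems 1 and 3 close that gap, and Lemma 2 shows that the average over states can be computed from the correlation matrix alone.
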